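\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\xs}{x_{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\title{Consensus-based optimization can beat\\ the exact minimizer of the sample average}
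\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize an expected cost from $M$ independent samples. The random cost may be discontinuous, while its expectation is $C^3$ near a non-degenerate, well separated minimizer. Under the standard fluctuation bound for costs with jumps, the exact minimizer of the sample average has in general an error of order $M^{-1/3}$. We prove that consensus-based optimization, applied to the same sample average, has an error of order $M^{-2/5}$ in probability, and that this rate is minimax optimal. The result holds in every dimension for the isotropic scheme with unit step, an explicit critical noise level, an initial density that is positive near the minimizer, inverse temperature $M^{2/5}$, $M^{2/5+\delta}$ agents and a number of iterations of order $(\log M)^{3/2}$. We also find the optimal rate for other degrees of roughness and, when the local covariance of the cost has a limit, a central limit theorem.
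\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision that precedes a random event is commonly judged by its average cost. This leads to the problem
\begin{equation}
\label{eq:problem}
\min_{x\in\Rd}\{f(x):=\EE[F(x,\bfY)]\},
\end{equation}
where $\bfY$ is a random vector with values in $E\subset\R^k$, the cost $F:\Rd\times E\to\R$ is Borel, and each $F(x,\bfY)$ is integrable. We denote the global minimizer by $\xs$. Given independent copies $\bfY^{(1)},\dots,\bfY^{(M)}$ of $\bfY$, the Sample Average Approximation (SAA) \cite{SDR} replaces $f$ by
\begin{equation}
\label{eq:saa}
\hat f_M(x):=\frac1M\sum_{j=1}^M F(x,\bfY^{(j)})
\end{equation}
and $\xs$ by a minimizer $\hat x_M$ of $\hat f_M$. We are mainly interested in costs that jump as functions of $x$, such as fixed charges and indicators of failure or misclassification. For these, $f$ is often smooth but $\hat f_M$ is not, and the error of $\hat x_M$ is in general of order $M^{-1/3}$ \cite{Chernoff,KP}. See \cite{NWG} for recent SAA rates without continuity.

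Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a natural solver for such problems, because it uses only function values. It moves $N$ agents towards their average with weights $e^{-\alpha\hat f_M}$, called the consensus point, and perturbs each agent in proportion to its distance from that point. Global convergence is known at the mean-field level \cite{FKR}. It has been transferred to finitely many agents for locally Lipschitz objectives \cite{FKR,GHV,GHKV,BRV}, with constants that deteriorate rapidly in $\alpha$. Variants with non-degenerate noise are analyzed in \cite{BDP,FHKM}, and noisy evaluations in \cite{BM}. In this theory a finite value of $\alpha$ is a source of error.

Bonandin and Herty \cite{BH} combined CBO with the SAA. For locally Lipschitz costs, they showed that the mean-field dynamics for $\hat f_M$ and for $f$ are close when $\alpha$, $M$ and time are large. Their proof passes through $\hat x_M$. They studied rates numerically, left the corresponding statement for finitely many agents open, and introduced for a quadrature variant a joint limit with as many agents as scenarios. Their work raises a basic question. How accurately does the algorithm estimate $\xs$ when $N$, $M$ and $\alpha$ grow together, and is $\hat x_M$ the right point to aim at?\\

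We show that for rough costs it is not. Our results concern the isotropic scheme of \cite{BH} with unit step, without any modification. They assume that $\xs$ is non-degenerate and well separated, and that the initial density is positive near $\xs$. Two exponents describe the problem. The increments of $\hat f_M-f$ within distance $r$ of $\xs$ are of size $r^HM^{-1/2}$, where $H=1/2$ for jumps and $H=1$ for Lipschitz costs. The odd part of $f$ about $\xs$ is $O(r^q)$, where $q=3$ for every $C^3$ function.

\begin{enumerate}
\item At a critical noise level, which depends only on $d$, and with $\alpha=M^{1/(q-H)}$, the consensus point has an error of order
\[
M^{-\frac{q-1}{2(q-H)}}
\]
after a number of iterations of order $(\log M)^{3/2}$ (Theorem \ref{th:main}). The joint limit $N=M$ is admissible in every dimension. For jumps and $q=3$ the rate is $M^{-2/5}$, and $M^{2/5+\delta}$ agents suffice. If $f$ is even about $\xs$, every exponent below $1/2$ is attained.
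\item If the local covariance of the cost has a limit, the error is asymptotically Gaussian. Its bias and covariance are explicit and do not depend on the initial law (Theorem \ref{th:main}).
\item For $q=3$, the rate holds up to one logarithm for the final consensus, at every noise level that is contractive in mean square. This requires $\alpha^{d+2}$ agents and an initial density that is Lipschitz near $\xs$ (Theorem \ref{th:contractive}).
\item For $H<1$, no estimator has a better rate uniformly over the class (Theorem \ref{th:lower}).
\end{enumerate}

That smoothing can improve a cube-root rate is known in econometrics. Horowitz \cite{Hor92,Hor93} obtained the exponent $2/5$, its higher-order analogues and matching lower bounds for the smoothed maximum score estimator. The closest earlier work is that of Jun, Pinkse and Wan \cite{JPW}. They studied the Laplace-type estimator of \cite{CH}, which is the exact mean of the Gibbs measure built from a fixed prior, in cube-root problems. They showed that a suitable temperature gives a faster rate and a Gaussian limit. The trade-off in $\alpha$ is therefore theirs.

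Our contribution is to prove that the interacting particle algorithm realizes this gain. This does not follow from the static result. For large $d$ and $N=M$, typically no initial agent lies in the region that carries the Gibbs measure. The swarm has to find that region in a discontinuous landscape, and then locate its centre far more precisely than the Laplace principle guarantees. Moreover, the swarm never resembles a smooth prior. It develops a profile proportional to $|x-\xs|^{-d}$, and its output is asymptotically a different estimator from the Gibbs mean (Proposition \ref{prop:linear} and Remark \ref{rem:newton}).\\

Section \ref{sec:saa} presents the algorithm and the assumptions. Section \ref{sec:micro} analyzes the particle system for a fixed sample. Section \ref{sec:joint} derives the rates and the lower bounds, and Section \ref{sec:conclusion} summarizes the results and their limitations.

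\section{The sample average approximation approach for rough costs}
\label{sec:saa}

We use the Euler--Maruyama scheme for isotropic CBO from \cite[Section 4]{BH}, with drift parameter and time step equal to one, as in Test 3 of that paper. It reads
\begin{subequations}
\label{eq:cbo}
\begin{align}
X^i_{n+1}&=x^\alpha_n+\sigma|X^i_n-x^\alpha_n|\,Z^i_{n+1}\quad\text{for } i=1,\dots,N,\\
x^\alpha_n&=\frac{\sum_{i=1}^N X^i_n\exp(-\alpha\hat f_M(X^i_n))}{\sum_{i=1}^N\exp(-\alpha\hat f_M(X^i_n))}.
\end{align}
\end{subequations}
The $Z^i_n$ are copies of a standard Gaussian vector $Z$ in $\Rd$, and the $X^i_0$ have law $\mu_0$. All these variables are independent of each other and of the sample. The \emph{critical noise level} is
\begin{equation}
\label{eq:critical}
\sigma_d:=\exp(-\EE\log|Z|).
\end{equation}
For a fixed consensus point, an agent converges to it almost surely if $\sigma<\sigma_d$, and in mean square if $d\sigma^2<1$. Both kinds of stability are studied for finite swarms in \cite{GHN}.

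Throughout, $K\ge1$, $q\ge3$ and $H\in(0,1]$ are fixed.

\begin{assumption}
\label{ass:f}
For all $z\in\Rd$ we have $f(\xs+z)-f(\xs)\ge K^{-1}\min\{|z|,1\}^2$. There is a symmetric matrix $A$ with $\|A\|\le K$ such that, for $|z|\le1/K$,
\[
\big|f(\xs+z)-f(\xs)-\tfrac12z^TAz\big|\le K|z|^3,\qquad |f(\xs+z)-f(\xs-z)|\le K|z|^q.
\]
\end{assumption}

It follows that $A\ge2K^{-1}I$. No regularity is required away from $\xs$, where $f$ may have any number of local minima.

\begin{assumption}
\label{ass:sample}
The function $e_M(z):=(\hat f_M-f)(\xs+z)-(\hat f_M-f)(\xs)$ satisfies
\[
\EE\sup_{|z|\le r}|e_M(z)|\le K\min\{r,1\}^HM^{-1/2}\quad\text{for all } M\ge1,\ r\in(0,\infty].
\]
The expectation is an outer expectation if the supremum is not measurable.
\end{assumption}

\begin{assumption}
\label{ass:init}
The law $\mu_0$ has a density that is at most $K$ everywhere and at least $1/K$ on $\{|x-\xs|\le1/K\}$. Moreover, $\int|x-\xs|^2\mu_0(dx)\le K$.
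\end{assumption}

\begin{remark}
\label{rem:examples}
Assumption \ref{ass:sample} is the usual hypothesis under which $|\hat x_M-\xs|=O_\PP(M^{-1/(4-2H)})$, see \cite[Theorem 3.2.5]{VW}. It is checked with the maximal inequalities of \cite[Section 2.14]{VW}. It holds with $H=1$ for uniformly locally Lipschitz costs that do not depend on $\bfy$ outside a compact set of decisions, as assumed in \cite{BH}. It holds with $H=1/2$ for finite sums
\[
F(x,\bfy)=c_0(x)+\sum_j c_j(\bfy)\one\{P_j(x,\bfy)>0\}
\]
with bounded $c_j(\bfy)$ and polynomials $P_j$, provided that each indicator is non-constant on $\{|x-\xs|\le r\}$ with probability $O(r)$.

A basic example is the placement of an interval so that it catches a random point:
\begin{equation}
\label{eq:example}
F(x,y)=-\one\{|x_1-y|\le1\}+\sum_{l=2}^dx_l^2,\qquad y\in\R.
\end{equation}
For a standard Gaussian $Y$, Assumptions \ref{ass:f} and \ref{ass:sample} hold with $\xs=0$, $H=1/2$ and every $q$. The first coordinate of $M^{1/3}\hat x_M$ converges in distribution to a continuous law \cite{Chernoff,KP}. The error of exact minimization is thus exactly of order $M^{-1/3}$.
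\end{remark}

\subsection{The objective at the scale $\alpha^{-1/2}$}

Let $\alpha=M^a$ with $0<a<1/(2-H)$, and set
\begin{equation}
\label{eq:scales}
\begin{gathered}
L:=\tfrac12\log\alpha,\qquad r_M:=\alpha^{-(q-1)/2}+\alpha^{(1-H)/2}M^{-1/2},\\
\eps:=\sqrt\alpha\,r_M,\qquad \beps:=\alpha^{-1/2}+\alpha^{1-H/2}M^{-1/2}.
\end{gathered}
\end{equation}
The rescaled objective is $\Psi(u):=\alpha\big(\hat f_M(\xs+u/\sqrt\alpha)-\hat f_M(\xs)\big)$. The next lemma shows that $\beps$ measures its distance from a quadratic function, and $\eps$ the size of its odd part.

\begin{lemma}
\label{lem:rescale}
Let Assumptions \ref{ass:f} and \ref{ass:sample} hold and let $p>0$. There is a constant $K_1$ such that, for large $M$, the following bounds hold with probability at least $1-p$:
\begin{subequations}
\label{eq:Psi}
\begin{align}
\Psi(u)&\ge K_1^{-1}\min\{|u|^2,\alpha\}-1&&\text{for } u\in\Rd,\label{eq:Psi1}\\
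\Psi(u)&\le K_1|u|^2+1&&\text{for } |u|\le\sqrt\alpha/K_1,\label{eq:Psi2}\\
|\Psi(u)-\tfrac12u^TAu|&\le K_1\beps\,(1+|u|)^3&&\text{for } |u|\le L,\label{eq:Psi3}\\
|\Psi(u)-\Psi(-u)|&\le K_1\eps\,(1+|u|)^q&&\text{for } |u|\le L.\label{eq:Psi4}
\end{align}
\end{subequations}
The constant and the threshold for $M$ depend only on $p,K,q,H,a$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rescale}]
Apply Assumption \ref{ass:sample} on $\{|u|\le1\}$, on the shells $\{2^{j-1}<|u|\le2^j\}$ with $j\ge1$ and $2^{j-1}\le\sqrt\alpha$, and on $\{|u|>\sqrt\alpha\}$. Since $\sum_j2^{j(H-2)}<\infty$, we obtain
\[
\EE\sup_{u\in\Rd}\frac{\alpha|e_M(u/\sqrt\alpha)|}{1+\min\{|u|^2,\alpha\}}\le C\alpha^{1-H/2}M^{-1/2}.
\]
The right-hand side tends to zero because $a<1/(2-H)$. The claims follow from Markov's inequality, Assumption \ref{ass:f} and the identity
\begin{equation}
\label{eq:split}
\Psi(u)=\alpha\big(f(\xs+u/\sqrt\alpha)-f(\xs)\big)+\alpha e_M(u/\sqrt\alpha).\qedhere
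\end{equation}
\end{proof}

\section{The algorithm at the microscopic level}
\label{sec:micro}

In this section the sample is fixed. We use only Assumption \ref{ass:init}, the bounds on $A$, and the fact that $\Psi$ is a Borel function satisfying \eqref{eq:Psi}. We let $L\to\infty$ and assume that, for a fixed $\delta\in(0,1)$,
\begin{equation}
\label{eq:standing}
e^{-L/\delta}\le\eps\le\beps\le e^{-\delta L},\qquad N\ge e^{2\delta L}\max\{e^{2L},\eps^{-2}\}.
\end{equation}
Constants $c,C>0$ and all $o(\cdot)$ terms depend only on $d,K,K_1,q,\delta,\sigma$. We write w.h.p.\ for ``with probability $1-o(1)$''. The time horizon is $T:=\lfloor L^{3/2}\rfloor$.

Set $U^i_n:=\sqrt\alpha(X^i_n-\xs)$, $m_n:=\sqrt\alpha(x^\alpha_n-\xs)$, $\ell^i_n:=|U^i_n-m_n|$ and $w:=e^{-\Psi}$. We drop the index $i$ and write $\av{\cdot}$ for the average over the agents. Then
\[
U_{n+1}=m_n+\sigma\ell_nZ_{n+1},\qquad m_n=\av{U_nw(U_n)}/\av{w(U_n)}.
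\]

We use the following law of large numbers without further comment. Let
\[
\varsigma:=e^{-\delta L/2}\min\{e^{-L},\eps\},\quad\text{so that}\quad\varsigma\ge L^3N^{-1/2}\ \text{for large } L.
\]
Consider $N$ variables that are independent, or independent given the past, and whose (conditional) second moments average to at most $CL^2$. By Chebyshev's inequality, their average is within $\varsigma$ of its (conditional) mean, except with probability $CL^{-4}$. We need this for $O(T)$ averages, so w.h.p.\ it holds for all of them.

The idea of the analysis is that the logarithm of $\ell_n$ is close to a random walk, which has no drift when $\sigma=\sigma_d$. After many more than $L$ steps, the agents therefore populate all relevant scales. We first localize the consensus point to $|m_n|\le L$, then show that $m_n$ becomes very small, and finally linearize the dynamics.

\subsection{The radii and the one-step formula}

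Let $\xi_n:=\sigma|Z_n|$, $R_n:=|U_0|\xi_1\cdots\xi_n$ and $S_n:=\log R_n$. These processes are independent and identically distributed across agents. With $m_{-1}:=0$, we have $|\ell_0-R_0|\le|m_0|$ and $|\ell_n-\xi_n\ell_{n-1}|\le|m_n-m_{n-1}|$. Hence
\begin{equation}
\label{eq:radii}
\Big|\frac{\ell_n}{R_n}-1\Big|\le\sum_{l=0}^n\frac{|m_l-m_{l-1}|}{R_l}.
\end{equation}
If $\max_{l\le n}|m_l|\le e^L$, this gives $\ell_n\le R_n+2e^L\sum_{l\le n}R_n/R_l$. The right-hand side does not involve the consensus points, and its second moment is at most $e^{CT}$. By Markov's inequality, w.h.p.\ we have $\av{|U_0|^2}\le e^{CT}$ and
\begin{equation}
\label{eq:moments}
\av{\ell_n^2}+\av{|U_{n+1}|^2}\le e^{CT}\quad\text{for all } n\le T\text{ with }\max_{l\le n}|m_l|\le e^L.
\end{equation}

The first lemma is a standard application of exponential tilting, see \cite{DZ}.

\begin{lemma}
\label{lem:walk}
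Let $\sigma=\sigma_d$, let $v$ be the variance of $\log\xi_1$, and fix $\beta,y_0>0$. The following statements hold uniformly for $L^{1+\beta}\le n\le T$ and $y_0\le y\le1$.
\begin{enumerate}
\item Both $\PP(S_n\le(1-y)L)$ and $\PP(\min_{l\le n}S_l\le(1-y)L)$ are of the form $\exp\big(-(1+o(1))\frac{y^2L^2}{2vn}\big)$.
\item There are numbers $\theta_n=(1+o(1))\frac{L}{vn}$ and $\kappa_n=\exp\big(-(1+o(1))\frac{L^2}{2vn}\big)$ such that $S_n$ has density $\kappa_ne^{\theta_nt}\psi_n(t)$, where $\psi_n\le C$ and $\psi_n\to1$ locally uniformly. Moreover,
\[
\PP\big(\min_{l\le n}S_l\le-t\big)\le C\sqrt n\,\kappa_ne^{-\theta_nt}\quad\text{for } t\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Assumption \ref{ass:init} gives $\EE e^{|S_0-L|/2}\le C$. By \eqref{eq:critical}, the function $\Lambda(\theta):=\log\EE\xi_1^{-\theta}$ equals $v\theta^2/2+O(\theta^3)$ near zero. Choose $\theta$ with $n\Lambda'(\theta)=yL$, so that $\theta=(1+o(1))yL/(vn)\to0$. For $W:=S_n-(1-y)L$ we have
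\[
\mathcal Z:=\EE e^{-\theta W}=\exp\big(n\Lambda(\theta)-\theta yL+O(1)\big)=\exp\Big(-(1+o(1))\frac{y^2L^2}{2vn}\Big).
\]
Doob's inequality for the submartingale $e^{-\theta S_l}$ yields $\PP(\min_{l\le n}S_l\le(1-y)L-t)\le\mathcal Ze^{-\theta t}$.

Under the probability $\mathcal Z^{-1}e^{-\theta W}\PP$, the variable $W$ is the sum of a tight variable and $n$ independent centred steps of variance $v+o(1)$. Their characteristic function has modulus
\[
\frac{|\Gamma((d-\theta+it)/2)|}{\Gamma((d-\theta)/2)}\le(1+t^2/d^2)^{-1/2},
\]
by the product formula for the Gamma function. Let $\psi_n$ be $\sqrt{2\pi vn}$ times the density of $W$ under this probability. Fourier inversion and dominated convergence give $\psi_n\le C$ and $\psi_n\to1$ locally uniformly.

Under $\PP$, the density of $W$ is $\mathcal Z(2\pi vn)^{-1/2}e^{\theta t}\psi_n(t)$. For $y=1$ this proves the second statement. In general it gives $\PP(W\le0)\ge c\mathcal Z/\sqrt n$. The first statement follows because $\log n=o(L^2/n)$.
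\end{proof}

Next we separate the Gaussian part of the weights. Let $w_0(u):=e^{-u^TAu/2}$ and $g:=(w-w_0)\one\{|u|\le L\}$. By \eqref{eq:Psi},
\begin{equation}
\label{eq:g}
|g(u)|\le C\beps e^{-c|u|^2},\qquad|g(u)-g(-u)|\le C\eps e^{-c|u|^2},\qquad|w-w_0-g|\le Ce^{-cL^2}.
\end{equation}
For $s\ge0$ and $m\in\Rd$, Gaussian integration gives
\begin{equation}
\label{eq:gauss}
\begin{aligned}
D(s,m)&:=\EE w_0(m+sZ)=\det(I+s^2A)^{-1/2}\exp\big(-\tfrac12m^TA(I+s^2A)^{-1}m\big),\\
\EE[sZ\,w_0(m+sZ)]&=-D(s,m)B(s)m,\qquad B(s):=I-(I+s^2A)^{-1}.
\end{aligned}
\end{equation}
The matrix $B(s)$ is symmetric and $0\le B(s)\le I$. This is the quadratic case of the link between consensus steps and proximal steps described in \cite{RKGF}. For the remainder we set
\[
G_0(s,m):=\EE g(m+sZ),\qquad G(s,m):=\EE[sZ\,g(m+sZ)].
\]

\begin{lemma}
\label{lem:step}
Let $\sigma>0$ be fixed. W.h.p., for all $n<T$ with $\max_{l\le n}|m_l|\le e^L$ and $|m_n|\le L$,
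\begin{equation}
\label{eq:step}
m_{n+1}-m_n=\frac{-\av{DB}m_n+\av{G}+O(\varsigma)}{\av{D}+\av{G_0}+O(\varsigma)},
\end{equation}
where the functions are evaluated at $(s,m)=(\sigma\ell_n,m_n)$. For $|m|\le L$ we have $|G_0|+|G|\le CL\beps$. For $|m|\le1$ we have $c\le(1+s)^dD\le C$ and
\begin{equation}
\label{eq:Gbounds}
|G_0|+|G|+|\nabla_mG|\le C\beps(1+s)^{-d},\qquad|G(s,0)|+|s\partial_sG(s,0)|\le C\eps\min\{s,s^{-d}\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Replace $\av{(U_{n+1}-m_n)w(U_{n+1})}$ and $\av{w(U_{n+1})}$ by their conditional means. The required second moment bound follows from \eqref{eq:moments} and \eqref{eq:g}. The function $w-w_0-g$ contributes at most $e^{CT-cL^2}\le\varsigma$ to these means. This proves \eqref{eq:step}.

For $s>0$, let $\varphi_s$ be the density of $sZ$, so that $G(s,m)=\int(u-m)\varphi_s(u-m)g(u)\,du$. The bounds follow from \eqref{eq:g} and
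\[
|\nabla(u\varphi_s(u))|+|s\partial_s\varphi_s(u)|\le C\varphi_{2s}(u)\le Cs^{-d}.
\]
For the last bound, note that $G(s,0)$ depends only on the odd part of $g$. The case $s=0$ is immediate.
\end{proof}

\subsection{Localization of the consensus point}

In the rest of the section $\sigma=\sigma_d$. We fix
\[
J:=8d,\qquad\eta:=\frac1J,\qquad\beta:=\frac1{10(J+3)}.
\]
We use the accuracies $\Delta_j:=\max\{e^{(1-j\eta)L},L\}$ for $1\le j\le J$, and the times $t_1:=0$ and $t_j:=\lfloor L^{1+j\beta}\rfloor$ for $2\le j\le J+3$. Thus $\Delta_J=L$ and $t_{J+3}\le L^{11/10}$.

We say that an agent \emph{stays far until time $t$} if $\min_{l\le t}S_l\ge(1-\eta/2)L$. By Lemma \ref{lem:walk} and the exponential moment of $S_0-L$,
\begin{equation}
\label{eq:far}
\PP(\text{an agent does not stay far until time } t)\le\exp\big(-cL^2/\max\{t,L\}\big)
\end{equation}
for $t=0$ and for $L^{1+\beta}\le t\le T$. For an agent that stays far, the terms with $l\le t$ in \eqref{eq:radii} sum to at most $e^{-cL}$, as long as $|m_l|\le\Delta_1$.

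\begin{lemma}
\label{lem:funnel}
W.h.p., $|m_n|\le\Delta_j$ for all $j\le J$ and $t_j\le n\le T$, and
\begin{equation}
\label{eq:mass}
\av{\ell_n^{-d}\one\{\ell_n\ge L\}}\ge e^{-\delta L/8}\quad\text{for } t_{J+1}\le n\le T.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:funnel}]
We start with a quantitative Laplace principle, in the spirit of \cite{FKR}. Suppose that $\av{|U_n|^2}\le e^{CT}$ and that a fraction at least $e^{-L}$ of the agents satisfies $|U_n|\le\varrho:=\Delta_j/\sqrt L$. We claim that $|m_n|\le\Delta_j$.

Indeed, $\sqrt L\le\varrho\le e^L/L$, so \eqref{eq:Psi2} gives $\av{w(U_n)}\ge e^{-C\varrho^2}$. By \eqref{eq:Psi1}, the agents with $|U_n|>C_1\varrho$ contribute at most $Ce^{-cC_1^2\varrho^2}+e^{CT-c\alpha}$ to $\av{|U_n|w(U_n)}$. For a large constant $C_1$ we obtain $|m_n|\le C_1\varrho+1\le\Delta_j$.

\emph{The case $j=1$.} We use induction on $n$. Assumption \ref{ass:init} gives $\PP(|U_0|\le\Delta_1/\sqrt L)\ge e^{-L/4}$, so $|m_0|\le\Delta_1$. Since $T=o(L^2)$, Kolmogorov's inequality shows that w.h.p.\ at least half of the agents satisfy $\max_{l\le T}|S_l-L|\le\eta L/2$. If $|m_l|\le\Delta_1$ for $l\le n$, then \eqref{eq:radii} gives $\Delta_1\le\ell_n\le2e^{(1+\eta/2)L}$ for these agents. An agent with such a radius lands in $\{|u|\le\Delta_1/\sqrt L\}$ with conditional probability at least
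\begin{equation}
\label{eq:landing}
c\big(e^{-3\eta L/2}/\sqrt L\big)^d\ge e^{-L/4}.
\end{equation}
The Laplace principle and \eqref{eq:moments} give $|m_{n+1}|\le\Delta_1$.

\emph{From $j$ to $j+1$.} Assume the bound for some $j\le J$. Let $t_{j+1}-1\le n\le T$ and $\zeta:=\delta/(16d)\le\eta/2$. Consider the agents that stay far until time $t_j$ and satisfy
\[
R_n\le e^{\zeta L}\Delta_j,\qquad\min_{l\le n}R_l>e^{\zeta L/2}\Delta_j.
\]
Put $y:=1-\zeta-L^{-1}\log\Delta_j\ge\eta/2$. By Lemma \ref{lem:walk}, the first inequality holds with probability $\exp(-(1+o(1))y^2L^2/(2vn))$. The second fails with a probability of the same form, with $y+\zeta/2$ in place of $y$. This is negligible in comparison because $L^2/n\to\infty$. So is the probability in \eqref{eq:far}, because $\max\{t_j,L\}=o(n)$.

These agents therefore form a fraction $e^{-o(L)}$ of the swarm. By \eqref{eq:radii} they satisfy $\Delta_j\le\ell_n\le2e^{\zeta L}\Delta_j$. For $j=J$ this proves \eqref{eq:mass}. For $j<J$, each of them lands in $\{|u|\le\Delta_{j+1}/\sqrt L\}$ with conditional probability at least \eqref{eq:landing}. Hence $|m_{n+1}|\le\Delta_{j+1}$.
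\end{proof}

If $\ell_n\ge\max\{|m_n|,1\}$, then \eqref{eq:gauss} gives
\begin{equation}
\label{eq:wide}
D(\sigma\ell_n,m_n)\ge c\,\ell_n^{-d},\qquad B(\sigma\ell_n)\ge cI.
\end{equation}
Thus $\av{D}\ge ce^{-\delta L/8}$ for $n\ge t_{J+1}$, by \eqref{eq:mass}. The denominator in \eqref{eq:step} is then $(1+O(e^{-3\delta L/4}))\av{D}$, and
\begin{equation}
\label{eq:contract}
m_{n+1}=(I-\bar B_n)m_n+O(e^{-\delta L/2}),\qquad\bar B_n:=\av{DB}/\av{D},\qquad t_{J+1}\le n<T.
\end{equation}
Since $0\le\bar B_n\le I$, the sequence $|m_n|$ is non-increasing up to negligible errors.

The difficulty is that $\bar B_n$ is small when most of the weight is carried by agents that have collapsed onto $m_n$. The next lemma obtains enough contraction from the agents that reach the well for the first time.

\begin{lemma}
\label{lem:cross}
W.h.p., $|m_n|\le\exp(-2L^{3/4})$ for $t_{J+3}\le n\le T$.
\end{lemma}

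\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $(t,t')$ be $(t_{J+1},t_{J+2})$ or $(t_{J+2},t_{J+3})$. Suppose that $|m_n|\le\Delta$ for $t\le n\le T$, with a deterministic $\Delta\in[1,L]$. Call an agent \emph{fresh} at time $n\ge t$ if $|U_l|>2\Delta$ for $t\le l\le n$. Let $\Pi_n$ be the fraction of agents that are not fresh. It is non-decreasing in $n$.

With $\chi(r):=\min\{1,\Delta/r\}^d$, the conditional probability of $|U_{n+1}|\le2\Delta$ lies between $c\chi(\ell_n)$ and $C\chi(\ell_n)$. In particular, \eqref{eq:mass} gives $\Pi_n\ge ce^{-L/8}$ for $n>t$, and hence $\varsigma\le e^{-L}\le e^{-L/2}\Pi_n$.

\emph{Step 1: total growth of $\Pi_n$.} Agents that stay far until time $t+1$ are fresh at that time. Thus $\Pi_{t+1}\le\exp(-cL^2/t)$.

By Lemma \ref{lem:walk} and \eqref{eq:far}, an agent stays far until time $t$ and has $R_{t'-1}\le1$ with probability at least $\exp(-CL^2/t')$. So there is a deterministic $n\in(t,t')$ such that, with probability at least $\exp(-CL^2/t')/T$, the agent stays far until time $t$ and $R$ first enters $[0,L^3]$ at time $n$. For such an agent, \eqref{eq:radii} gives $\ell_{n-1}\le2R_{n-1}$, since $T\Delta=o(L^3)$. Hence $\ell_n\le3L^3$ and $\chi(\ell_n)\ge cL^{-3d}$. After enlarging $C$, we find $\Pi_{t'}\ge\Pi_{n+1}\ge\exp(-CL^2/t')$. As $t=o(t')$,
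\begin{equation}
\label{eq:growth}
\log(\Pi_{t'}/\Pi_{t+1})\ge cL^{9/10}.
\end{equation}

\emph{Step 2: growth in one iteration.} Let $n>t$. We have $\chi(\ell_n)\le C\chi(\xi_n\ell_{n-1})$, because the two arguments differ by at most $2\Delta$. Since $Z$ has a bounded density,
\[
\EE\chi(\xi_1r)\le C\chi(r)\log(2+r)\le CL\chi(r)+e^{-L}.
\]
It follows that
\[
\Pi_{n+1}-\Pi_n\le C\av{\chi(\ell_n)}+\varsigma\le CL\av{\chi(\ell_{n-1})}+Ce^{-L}\le CL\,\Pi_n.
\]
Put $\pi_n:=1-\Pi_n/\Pi_{n+1}$. For $1\le x\le CL$ we have $\log x\le C(1-1/x)\log L$. So \eqref{eq:growth} implies
\begin{equation}
\label{eq:flux}
\sum_{t<n<t'}\pi_n\ge cL^{9/10}/\log L.
\end{equation}

\emph{Step 3: the weight of the fresh agents.} Fresh agents have $\ell_n\ge\Delta$, so \eqref{eq:wide} applies to them. Therefore
\[
\av{D\one_{\rm fresh}}\ge c\Delta^{-d}\av{\chi(\ell_n)\one_{\rm fresh}}\ge c\Delta^{-d}(\Pi_{n+1}-\Pi_n-\varsigma).
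\]
The other agents contribute at most $\Pi_n$ to $\av{D}$, because $D\le1$. Consequently
\begin{equation}
\label{eq:share}
\av{D}\ge c\Delta^{-d}(\pi_n-e^{-L/2})\Pi_n,\qquad\bar B_n\ge c\Delta^{-d}(\pi_n-e^{-L/2})I.
\end{equation}

\emph{Step 4: first application.} Take $\Delta=L$ and $(t,t')=(t_{J+1},t_{J+2})$. By \eqref{eq:flux}, some $n\in(t,t')$ has $\pi_n\ge1/L$, and then $\av{D}\ge L^{-d-2}\Pi_n$. The vector $(I-\bar B_n)m_n$ is the average, with weights $D$, of the vectors $z:=(I+\sigma^2\ell_n^2A)^{-1}m_n$. Fresh agents have $|z|\le C$. The other agents with $D\le L^{-d-3}$ carry at most a share $1/L$ of the weight and have $|z|\le L$. For the remaining agents, \eqref{eq:gauss} gives $|z|^2\le C\log(1/D)\le C\log L$. Thus $|m_{n+1}|\le C\sqrt{\log L}$. By \eqref{eq:contract}, $|m_l|\le\log L$ for $t_{J+2}\le l\le T$.

\emph{Step 5: second application.} We can now take $\Delta=\log L$ and $(t,t')=(t_{J+2},t_{J+3})$. For $t_{J+3}\le n\le T$, the estimates \eqref{eq:contract}, \eqref{eq:flux} and \eqref{eq:share} give
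\[
|m_n|\le(\log L)\exp\Big(-\frac{cL^{9/10}}{(\log L)^{d+1}}\Big)+CTe^{-\delta L/2}\le\exp(-2L^{3/4}).\qedhere
\]
\end{proof}

\subsection{A linear formula for the consensus point}

Define
\begin{equation}
\label{eq:kernel}
\mathsf P:=\int_{\Rd}\frac{uu^TA}{|u|^d}\,w_0(u)\,du,\qquad\KK(u):=\mathsf P^{-1}\frac{u}{|u|^d}\,w_0(u).
\end{equation}
In an orthonormal eigenbasis of $A$, the matrix $\mathsf P$ is diagonal with entries in $[c,C]$. The kernel $\KK$ is odd and integrable against every polynomial.

\begin{proposition}
\label{prop:linear}
Let $\sigma=\sigma_d$, and let Assumption \ref{ass:init}, \eqref{eq:Psi} and \eqref{eq:standing} hold. W.h.p., for all $L^{4/3}\le n\le L^{3/2}$,
\[
m_n=-\int_{|u|\le L}\KK(u)\Psi(u)\,du+o(\eps).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $L^{5/4}\le n<T$. The numbers in Lemma \ref{lem:walk} then satisfy $\kappa_n\ge\exp(-CL^{3/4})$ and $cL^{-1/2}\le\theta_n=o(1)$. In particular, $\varsigma=o(\eps\kappa_n)$.

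\emph{Step 1: the law of the radii.} Call an agent regular if it stays far until time $t_{J+3}$ and $\min_{l\le n}S_l\ge-L^{3/4}$. An agent fails to be regular with probability at most
\[
\exp(-cL^{9/10})+C\sqrt n\,\kappa_n\exp(-cL^{1/4})=o(\kappa_n).
\]
For regular agents, Lemma \ref{lem:cross} and \eqref{eq:radii} give $|\ell_n/R_n-1|\le CT\exp(-L^{3/4})$. The formula for the density of $S_n$ shows that
\begin{equation}
\label{eq:local}
\EE(1+R_n)^{-d}\le C\kappa_n/\theta_n\le CL\kappa_n,\qquad\kappa_n^{-1}\EE(1+R_n)^{-d}\to\infty.
\end{equation}
Let $\phi$ be a deterministic function with $|\phi(s)|+|s\phi'(s)|\le C(1+s)^{-d}$. The last three estimates imply that w.h.p., for all $n$ in our range,
\begin{equation}
\label{eq:test}
\av{\phi(\sigma\ell_n)}=\EE\phi(\sigma R_n)+o(\kappa_n).
\end{equation}
If also $|\phi(s)|\le Cs$, dominated convergence gives
\begin{equation}
\label{eq:haar}
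\EE\phi(\sigma R_n)=\kappa_n\int_\R\phi(\sigma e^t)e^{\theta_nt}\psi_n(t)\,dt=\kappa_n\Big(\int_0^\infty\phi(s)\frac{ds}s+o(1)\Big),
\end{equation}
uniformly over such functions.

\emph{Step 2: the limiting coefficients.} By scaling, $\int_0^\infty\varphi_s(u)\,ds/s=c_d|u|^{-d}$ with $c_d>0$. Moreover, $D(s,0)B(s)=\int uu^TA\,w_0(u)\varphi_s(u)\,du$. Hence
\[
\int_0^\infty D(s,0)B(s)\frac{ds}s=c_d\mathsf P,\qquad\int_0^\infty G(s,0)\frac{ds}s=c_d\mathsf Pm^*,\qquad m^*:=\mathsf P^{-1}\int_{\Rd}\frac{u}{|u|^d}\,g(u)\,du.
\]
By \eqref{eq:g}, $|m^*|\le C\eps$. We apply \eqref{eq:test} to $D(\cdot,0)$, $D(\cdot,0)B$ and $G(\cdot,0)/\eps$, and \eqref{eq:haar} to the last two functions. This is allowed by \eqref{eq:gauss} and \eqref{eq:Gbounds}.

To pass from $m=0$ to $m=m_n$, we use $D(s,m)=(1+O(|m|^2))D(s,0)$ and the bound on $\nabla_mG$. By \eqref{eq:local}, the averages of $DB$ and $G$ change by $O(|m_n|^2L\kappa_n)$ and $O(\beps|m_n|L\kappa_n)$, respectively. Thus \eqref{eq:step} becomes
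\[
m_{n+1}-m_n=\gamma_n\big[\mathsf P(m^*-m_n)+o(1)(\eps+|m_n|)\big],\qquad\gamma_n:=c_d\kappa_n/\av{D}.
\]
By \eqref{eq:local} and \eqref{eq:test}, $cL/n\le\gamma_n=o(1)$.

\emph{Step 3: conclusion.} Since $\mathsf P$ is symmetric and positive definite,
\[
|m_{n+1}-m^*|\le(1-c\gamma_n)|m_n-m^*|+\gamma_n\,o(\eps).
\]
The sum of the $\gamma_n$ between $L^{5/4}$ and $L^{4/3}$ is at least $cL\log L$. For $L^{4/3}\le n\le T$ we obtain
\[
|m_n-m^*|\le e^{-cL\log L}+o(\eps)=o(\eps),
\]
because $\eps\ge e^{-L/\delta}$. Finally, \eqref{eq:Psi3} and the mean value theorem give, for $|u|\le L$,
\[
g(u)-g(-u)=-(1+O(\beps L^3))\,w_0(u)\big(\Psi(u)-\Psi(-u)\big).
\]
Together with \eqref{eq:Psi4}, this shows that $m^*=-\int_{|u|\le L}\KK\Psi\,du+o(\eps)$.
\end{proof}

\begin{remark}
\label{rem:newton}
The vector $m^*$ solves the linearization, about $(w,m)=(w_0,0)$, of the equation
\[
\int\frac{u-m}{|u-m|^d}\,w(u)\,du=0,
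\]
with $w$ restricted to the well. This equation describes a critical point of the Newtonian potential of the Gibbs measure. For $d=1$ it describes the median. Although every iteration computes a weighted mean, the algorithm selects to first order this other centre.
\end{remark}

\section{The joint limit for $N,M,\alpha\to\infty$}
\label{sec:joint}

Probabilities now refer to both the sample and the algorithm. We keep the notation \eqref{eq:scales}.

\subsection{The rate and the limit law at critical noise}

For the limit law we need a condition on the local covariance, of the kind used in \cite{KP}.

\begin{assumption}
\label{ass:cov}
The function $F(x,\bfy)-F(\xs,\bfy)$ is bounded for $|x-\xs|\le1/K$ and $\bfy\in E$. For all $u,u'\in\Rd$, the limit
\[
\mathcal C(u,u'):=\lim_{h\downarrow0}h^{-2H}\operatorname{Cov}\big(F(\xs+hu,\bfY)-F(\xs,\bfY),\,F(\xs+hu',\bfY)-F(\xs,\bfY)\big)
\]
exists.
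\end{assumption}

\begin{theorem}
\label{th:main}
Let Assumptions \ref{ass:f}--\ref{ass:init} hold. Fix $0<a<1/(2-H)$ and $\delta_0>0$. Consider algorithm \eqref{eq:cbo} with
\[
\sigma=\sigma_d,\qquad\alpha=M^a,\qquad N\ge\min\{M,\alpha^{q-2+\delta_0}\},
\]
at an iteration $n$ with $L^{4/3}\le n\le L^{3/2}$.
\begin{enumerate}
\item For every $p>0$ there are $C$ and $M_0$, depending only on $p,d,K,q,H,a,\delta_0$, such that
\[
\PP\big(|x^\alpha_n-\xs|>Cr_M\big)\le p\quad\text{for } M\ge M_0.
\]
For $a=1/(q-H)$ we have $r_M=2M^{-\frac{q-1}{2(q-H)}}$.
\item If Assumption \ref{ass:cov} holds as well, then
\[
x^\alpha_n-\xs=b_\alpha+\alpha^{(1-H)/2}M^{-1/2}\,W_M+o_\PP(r_M),
\]
where $W_M$ converges in distribution to $\mathcal N(0,\Sigma)$, and
\begin{align*}
b_\alpha&:=-\sqrt\alpha\int_{|u|\le L}\KK(u)f(\xs+u/\sqrt\alpha)\,du=O(\alpha^{-(q-1)/2}),\\
\Sigma&:=\iint\KK(u)\KK(u')^T\mathcal C(u,u')\,du\,du'.
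\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
We have $\eps^{-2}\le\min\{\alpha^{q-2},M/\alpha\}$ and $a<1$, and $\beps$ is bounded by a negative power of $M$. So \eqref{eq:standing} holds for some $\delta>0$ and all large $M$. Condition on a sample for which the bounds of Lemma \ref{lem:rescale} hold. Proposition \ref{prop:linear} gives, w.h.p.\ and uniformly over such samples,
\begin{equation}
\label{eq:expansion}
x^\alpha_n-\xs=-\alpha^{-1/2}\int_{|u|\le L}\KK(u)\Psi(u)\,du+o(r_M).
\end{equation}
As $\KK$ is odd, \eqref{eq:Psi4} bounds the right-hand side by $Cr_M$. This proves the first statement.

The exceptional probability in Lemma \ref{lem:rescale} is arbitrary, so \eqref{eq:expansion} holds unconditionally with remainder $o_\PP(r_M)$. Insert \eqref{eq:split}. The deterministic part gives $b_\alpha$, whose size follows from Assumption \ref{ass:f}. The random part gives the second term, with
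\[
W_M=-\frac1{\sqrt M}\sum_{j=1}^M(V_j-\EE V_j),\quad V_j:=\alpha^{H/2}\!\int_{|u|\le L}\!\KK(u)\big(F(\xs+u/\sqrt\alpha,\bfY^{(j)})-F(\xs,\bfY^{(j)})\big)du.
\]
For fixed $|z|\le1/K$, let $M\to\infty$ in Assumption \ref{ass:sample}. The central limit theorem and Fatou's lemma show that $F(\xs+z,\bfY)-F(\xs,\bfY)$ has variance at most $C|z|^{2H}$. By dominated convergence, the covariance matrix of $V_j$ tends to $\Sigma$. Since $|V_j|\le C\alpha^{H/2}=o(\sqrt M)$, Lindeberg's theorem completes the proof.
\end{proof}

\begin{remark}
If $f$ is $C^3$ near $\xs$, Taylor's formula gives
\[
\alpha b_\alpha\to-\frac16\int_{\Rd}\KK(u)\,\nabla^3f(\xs)[u,u,u]\,du.
\]
For $d=1$ the limit is $-f'''(\xs)/(3f''(\xs)^2)$.

If $H<1$, $\Sigma\ne0$ and $a>1/(q-H)$, the error is exactly of order $\alpha^{(1-H)/2}M^{-1/2}$. It then \emph{increases} with $\alpha$, and its exponent approaches the SAA exponent $1/(4-2H)$ as $a\uparrow1/(2-H)$. This happens in example \eqref{eq:example}. There $\mathcal C(u,u')$ is a positive multiple of $\min\{|u_1|,|u_1'|\}\one\{u_1u_1'>0\}$, so that $\Sigma_{11}>0$.
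\end{remark}

\subsection{The final consensus for contractive noise}

Theorem \ref{th:main} uses a particular noise level and a stopping rule. With a larger swarm, neither is needed for the rate with $q=3$, apart from a logarithm. The first consensus point is then already accurate, and the task is to show that the collapse of the swarm preserves its accuracy.

\begin{theorem}
\label{th:contractive}
Let Assumptions \ref{ass:f}--\ref{ass:init} hold with $q=3$, and let the density of $\mu_0$ be Lipschitz near $\xs$. Fix $\sigma>0$ with $d\sigma^2<1$. Let $\alpha=M^a$ with $0<a<1/(2-H)$, and let $N\ge\alpha^{d+2}$. With probability tending to one, all agents of \eqref{eq:cbo} converge to a common point as $n\to\infty$. Moreover,
\[
\sup_{n\ge0}|x^\alpha_n-\xs|=O_\PP(r_M\log M).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:contractive}]
Condition again on \eqref{eq:Psi}. Here $\eps=\beps\ge e^{-L}$. The law of large numbers and Lemma \ref{lem:step} hold with $\varsigma=e^{-(d+3/2)L}$, by the same proofs. The Lipschitz property of the density and \eqref{eq:g} give $\EE w(U_0)\ge ce^{-dL}$ and $|\EE[U_0w(U_0)]|\le C\eps e^{-dL}$. Hence $|m_0|\le C\eps$ w.h.p.

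\emph{The first $O(L)$ iterations.} Let $\varrho:=\sigma\sqrt d$, fix $\varrho_1\in(\varrho,1)$, and put $n_0:=\lceil2L/|\log\varrho_1|\rceil$. We claim that w.h.p.\ $|m_n|\le C(n+1)\eps$ for $n\le2n_0$. If this holds up to time $n$, then \eqref{eq:radii} gives
\begin{equation}
\label{eq:majorant}
\ell_n\le R_n+2L^2\eps\sum_{l\le n}R_n/R_l.
\end{equation}
The right-hand side has root mean square at most $C(\varrho^ne^L+L^2\eps)$. So at least half of the agents have $\ell_n\le Ce^L$, and $\av{D}\ge ce^{-dL}$. By \eqref{eq:Gbounds}, $|G|+|G_0|\le C\eps D$. Formula \eqref{eq:step} now yields $m_{n+1}=(I-\av{DB}/\av{D})m_n+O(\eps)$, which proves the claim. Markov's inequality and \eqref{eq:majorant} also give $\av{\ell_{n_0}^2}\le L^5\eps^2$ w.h.p.

\emph{The collapse.} Let $Q_n:=\av{|U_n-m_{n-1}|^2}$. Suppose that $|m_{n-1}|$, $\sqrt{Q_n}$ and $\eps$ are at most a small constant $\iota$. Since $|w(u)-1|\le C(\eps+|u|)$, the Cauchy--Schwarz inequality gives
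\[
|m_n-\av{U_n}|=\frac{|\av{(U_n-\av{U_n})(w(U_n)-1)}|}{\av{w(U_n)}}\le C\iota\sqrt{Q_n}.
\]
For a suitable $\iota$ it follows that
\begin{equation}
\label{eq:collapse}
\av{\ell_n^2}\le(\varrho_1/\varrho)^2Q_n,\qquad|m_n-m_{n-1}|\le2\sqrt{Q_n}.
\end{equation}
Let $\tau$ be the first $n>n_0$ with $|m_{n-1}|>\iota$ or $\sqrt{Q_n}>\iota$. The conditional mean of $Q_{n+1}$ is $\varrho^2\av{\ell_n^2}$. Hence $(\varrho_1^{-2(n-n_0)}Q_n)_{n>n_0}$, stopped at $\tau$, is a non-negative supermartingale. By the maximal inequality, w.h.p.\ it never exceeds $L^6\eps^2$. On this event the increments of $m_n$ between $n_0$ and $\tau-1$ sum to at most $CL^3\eps=o(1)$, so $\tau=\infty$. By \eqref{eq:collapse}, all agents converge to a common point. After time $2n_0$, the consensus point moves by at most $CL^3\eps\varrho_1^{n_0}\le\eps$. Thus $\sup_n|m_n|\le CL\eps$ w.h.p.
\end{proof}

\subsection{Optimality of the rate}

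An estimator is any measurable, possibly randomized, function of the sample. It may use full knowledge of $F$ and unlimited computation. The proof below is the classical two-point argument, see \cite{Hor93,Tsy}.

\begin{theorem}
\label{th:lower}
Let $d\ge1$, $q\ge3$ and $0<H<1$. There are a cost $F$ and constants $K,c>0$ with the following property. For all large $M$ and every estimator $\check x$, there is a law of $\bfY$ that satisfies Assumptions \ref{ass:f} and \ref{ass:sample} and for which
\[
\PP\Big(|\check x-\xs|\ge cM^{-\frac{q-1}{2(q-H)}}\Big)\ge c.
\]
For $q=3$ and $H=1/2$, one can take the discontinuous cost \eqref{eq:example}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower}]
If two laws of $\bfY$ have $\chi^2$-divergence at most $C/M$, then every test between them based on $M$ samples errs with probability at least $e^{-C}/4$ under one of them \cite[Theorem 2.2]{Tsy}. It suffices to find two such laws that satisfy the assumptions and whose minimizers are at the claimed distance.

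Let $\omega\in C_c^\infty(\Rd)$ satisfy $\omega(x)=x_1$ for $|x|\le1$. Identify $\{-1,1\}^{\mathbb N}$ with a Cantor subset $E$ of $\R$, and set
\[
F(x,\bfy):=|x|^2+\sum_{j\ge1}y_j2^{-jH}\omega(2^jx).
\]
On a ball of radius $r$, the oscillation of $2^{-jH}\omega(2^j\cdot)$ is at most $C\min\{2^{-jH},2^{j(1-H)}r\}$. These bounds sum to at most $C\min\{r,1\}^H$. The sample mean of each $Y_j$ has standard deviation at most $M^{-1/2}$. So Assumption \ref{ass:sample} holds for every law and around every point.

Under the first law, the $Y_j$ are independent fair signs, and $f(x)=|x|^2$. For the second law, let $h=2^{-j}$ be the largest such number with $h^{q-H}\le M^{-1/2}$, and change the mean of this $Y_j$ to $h^{q-H}$. The divergence is at most $1/M$, and $f(x)=|x|^2+h^q\omega(x/h)$. For small $h$, this function is uniformly convex, has bounded third derivatives, and has minimizer $\xs=(-h^{q-1}/2,0,\dots,0)$. The difference $f(\xs+z)-f(\xs-z)$ vanishes for $|z|\le h/2$. For larger $z$ it is bounded by $C(h^{q-1}|z|+h^q)\le C|z|^q$. So Assumption \ref{ass:f} holds uniformly, and the distance $h^{q-1}/2$ between the minimizers has the claimed order.

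For the cost \eqref{eq:example}, let the first law be standard Gaussian. For the second, add $h^2\omega((y-1)/h)$ to the density, where now $h=M^{-1/5}$, $\omega\in C_c^\infty(\R)$, $\int\omega=0$ and $\omega(0)=1$. The divergence is $O(h^5)=O(1/M)$. The derivatives of $f$ of order $j\le3$ change by $O(h^{3-j})$, and the density stays bounded. So both assumptions hold uniformly with $q=3$ and $H=1/2$. Under the second law $|\partial_1f(0)|=h^2$, and its minimizer is therefore at distance at least $ch^2=cM^{-2/5}$ from zero.
\end{proof}

\section{Summary and conclusion}
\label{sec:conclusion}

For rough costs, the exact minimizer of the sample average is in general not the best use of the sample. Algorithm \eqref{eq:cbo}, run at a suitable finite temperature, is minimax optimal over the classes described by Assumptions \ref{ass:f} and \ref{ass:sample} with $H<1$. It needs no smoothing of the cost and no knowledge of where the jumps are. Table \ref{tab:rates} collects the rates for costs with jumps. With $N=M^{2/5+\delta}$, the number of evaluations of $F$ is $O(M^{7/5+\delta}(\log M)^{3/2})$, with an exponent that does not depend on $d$ or $k$.

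\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Agents & Error in probability\\\hline
Exact minimizer of $\hat f_M$ & -- & $M^{-1/3}$, sharp for \eqref{eq:example}\\\hline
CBO at critical noise (Theorem \ref{th:main}) & $M^{2/5+\delta}$ & $M^{-2/5}$\\\hline
CBO, final consensus (Theorem \ref{th:contractive}) & $M^{2(d+2)/5}$ & $M^{-2/5}\log M$\\\hline
Any estimator, worst case (Theorem \ref{th:lower}) & -- & at least $M^{-2/5}$\\\hline
\end{tabular}
\caption{Orders of magnitude for $H=1/2$ and $q=3$. In both CBO rows, $\alpha=M^{2/5}$.}
\label{tab:rates}
\end{table}

The results are asymptotic. The constants depend on $d$, the remainder in the limit law may decay very slowly, and we make no claim about moderate sample sizes. The proof also relies on isotropic noise and on the unit step, through the identities \eqref{eq:gauss}. It remains open whether the same rates hold for smaller steps, in continuous time or with anisotropic noise, and how to choose $\alpha$ when $q$ and $H$ are unknown.

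\end{document}
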